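\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\cc}{\mathbf c}
\newcommand{\Ex}{\mathbb E}
\newcommand{\POMa}{\mathrm{POM}_{\mathrm{ag}}}
\newcommand{\POMp}{\mathrm{POM}_{\mathrm{pr}}}
\renewcommand{\arraystretch}{1.6}

\title{\bf Price of Monotonicity in Budget Division for\\ Egalitarian Social Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A unit budget is to be divided among projects on the basis of approval ballots. A rule is monotone if no project ever loses funding by gaining an approval. We ask how much egalitarian welfare this basic form of fairness towards projects costs, and show that in the worst case it squares the optimum. One monotone rule gives every agent at least $v^2/9$ on every instance with optimal egalitarian welfare $v$. When the numbers of agents and projects are unrestricted, no monotone rule guarantees more than $(4+o(1))v^2$ as $v\to0$. With $n$ agents, the best fraction of the optimum that a monotone rule can guarantee is between $\Omega(\log\log n/\log n)$ and $O((\log\log n)^2/\log n)$. With $m$ projects, it is between $\Omega(m^{-1/2})$ and $O(m^{-1/4})$. The impossibility results use no axiom other than monotonicity, and they apply to all truthful mechanisms, even with payments.
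\end{abstract}

\section{Introduction}

In approval-based budget division, each agent names the projects she approves, and a voting rule splits a unit budget among the projects \cite{BMS,ABM}. The utility of an agent is the amount spent on her approved projects. The egalitarian social welfare is the utility of the worst-off agent. It is the natural objective when a public service has to reach everyone, and it can be maximized by linear programming.

Tang, Wang and Zhang \cite{TWZ} determined how much of this welfare survives when the outcome must be fair to groups of agents: with $n$ agents, a fraction of about $2/n$. They closed by asking about the trade-off between welfare and fairness towards the \emph{projects}, whose proposers also have a stake in the outcome. We study this question for the standard axiom that protects projects.

\smallskip\noindent\textbf{Monotonicity.}
A rule is \emph{monotone} if the share of a project does not fall when one more agent approves it and nothing else changes \cite{BBPS,ALLSV}. Under any other rule, a proposer can sometimes gain money by turning supporters away. Monotonicity is also necessary for truthful voting, whether or not the agents can be charged.

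\smallskip\noindent\textbf{Voting rules.}
The Egalitarian rule (EGAL), which maximizes the egalitarian welfare, is not monotone (Proposition~\ref{prop:egal}). Neither is the Nash product rule \cite{BBPS}. The Conditional Utilitarian (CUT), Uncoordinated Equal Shares (ES), Fair Utilitarian (FUT) and Maximum Payment (MP) rules are monotone \cite{BBPS,ALLSV}. These four rules satisfy Unanimous Fair Share, so by \cite[Theorem 3.3]{TWZ} they guarantee at most a $2/n$ fraction of the optimum. That loss is forced by group fairness. It leaves open whether some other monotone rule is always within a constant factor of EGAL.

\subsection{Our results}

We show that there is no such rule, and we measure the loss in three ways (Table~\ref{tab:1}). As in \cite{TWZ}, larger values are better, so upper bounds are impossibility results.

\begin{table}[htbp]
\centering
\caption{The best worst-case guarantee of a monotone rule. In each column, the parameters not named are unrestricted.}\label{tab:1}
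\smallskip
\begin{tabular}{c|c|c|c}
\hline
 & Welfare, optimum $\ge v$ ($v\to0$) & Ratio, $n$ agents & Ratio, $m$ projects\\
\hline
Lower bounds & $(2-o(1))\,v^2$ & $\Omega\big(\frac{\log\log n}{\log n}\big)$ & $\Omega(m^{-1/2})$\\
\hline
Upper bounds & $(4+o(1))\,v^2$ & $O\big(\frac{(\log\log n)^2}{\log n}\big)$ & $O(m^{-1/4})$\\
\hline
\end{tabular}
\end{table}

The first column is our main result: an optimum of $v$ becomes $\Theta(v^2)$, and the leading constant is between $2$ and $4$. The second column determines the counterpart of the price of fairness of \cite{TWZ} up to a factor $\log\log n$. Thus a monotone rule must lose nearly the whole logarithmic integrality gap of set cover, although the budget is perfectly divisible. The third column shows that the loss is polynomial in the number of projects; we do not determine the exponent.

The upper bounds are proved in Section~\ref{sec:upper}. They assume no symmetry, efficiency or bound on running time, and they hold even if part of the budget may be left unspent.

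The lower bounds come from two new rules, analyzed in Section~\ref{sec:rules}. Both spend the whole budget. The \emph{Marginal Contribution} rule (MC) funds each project according to how much it improves a covering program with random prices. Its guarantee of $v^2/9$ is independent of $n$ and $m$, and extends to additive utilities with values in $[0,1]$. The \emph{Envelope} rule (ENV) gives the lower bound in the second column.

\subsection{Related work}

The model is due to Bogomolnaia \emph{et al.} \cite{BMS}, and Aziz \emph{et al.} \cite{ABM} developed its fairness axioms. Michorzewski \emph{et al.} \cite{MPS} studied the price of these axioms for utilitarian welfare, and Tang \emph{et al.} \cite{TWZ} did so for egalitarian welfare.

The closest work on monotonicity concerns fairness to groups. Brandl \emph{et al.} \cite{BBPS} proved that no strategyproof and efficient rule gives every agent positive utility, whereas monotonicity is compatible with efficiency and Group Fair Share. Aziz \emph{et al.} \cite{ALLSV} showed that MP is monotone and approximates Average Fair Share within a factor $2$ and the core within a factor $\Theta(\log n)$. Aziz, Lederer and Vollen \cite{ALV} bounded the gain of a manipulating agent under the Nash rule using its optimality conditions. Our analysis of ENV bounds the gain of a manipulating project in a similar spirit. In cooperative games, a conflict between monotonicity and the core goes back to Young \cite{Young}, whose axiom is different from ours. We know of no earlier bound on the egalitarian welfare of general monotone rules.

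Several of our tools are borrowed. Rewarding marginal contributions is the idea behind Groves mechanisms \cite{Groves}, and writing a reward as an integral of demand over prices is standard for one-parameter agents \cite{AT}. Giving the leftover to a randomly excluded participant is due to Faltings \cite{Faltings}. Exponential penalties are a standard tool for covering programs \cite{PST}. The set system in Theorem~\ref{thm:m} is that of Kautz and Singleton \cite{KS}.

\section{Preliminaries}

An instance $I=(N,P,A)$ has a set $N$ of $n$ agents, a set $P$ of $m$ projects, and a nonempty approval set $A_i\subseteq P$ for each agent $i$. Let $N(p)$ be the set of agents who approve $p$. For $\x\in\mathbb R_{\ge0}^P$ and $S\subseteq P$, write $\x(S)=\sum_{p\in S}x_p$, and put
\[
u_i(\x)=\x(A_i),\qquad sw(I,\x)=\min_{i\in N}u_i(\x).
\]
The vector $\x$ is a \emph{distribution} if $\x(P)=1$, and $sw^*(I)$ is the largest welfare of a distribution. A \emph{cover} is a vector $\y\ge0$ with $u_i(\y)\ge1$ for all $i$. By scaling, the least total weight of a cover is
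\[
\tau(I)=1/sw^*(I).
\]

A \emph{voting rule} $f$ assigns a distribution $f(I)$ to each instance. Write $I\preceq_p I'$ if $I'$ arises from $I$ by adding $p$ to zero or more approval sets. The rule is \emph{monotone} if
\[
I\preceq_p I'\quad\Longrightarrow\quad f_p(I)\le f_p(I').
\]
It is enough to check this when a single approval is added.

The \emph{efficiency guarantee} of $f$ on a class of instances is the infimum of $sw(I,f(I))/sw^*(I)$ over the class. The \emph{price of monotonicity} of the class is the supremum of this guarantee over monotone rules. We denote it by $\POMa(n)$ for the instances with $n$ agents, and by $\POMp(m)$ for those with $m$ projects. For $v\in(0,1]$, we also define
\[
\psi(v)=\sup_{f\text{ monotone}}\ \ \inf_{I:\ sw^*(I)\ge v} sw(I,f(I)).
\]

We start with three simple observations.

\begin{proposition}\label{prop:egal}
No rule that always maximizes the egalitarian welfare is monotone.
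\end{proposition}
\begin{proof}
Let $A_j=\{p,q_j\}$ for $j=1,2,3$ and $A_4=\{q_1,q_2,q_3\}$. Every distribution has $u_1+u_2+u_3+2u_4=3$. So the optimum is $3/5$, and it is attained only by $x_p=2/5$, $x_{q_j}=1/5$. Now let agent $3$ drop $p$. Then $u_1+u_2+2u_3=2-x_{q_1}-x_{q_2}$. So the optimum is $1/2$, and it is attained only by $x_p=x_{q_3}=1/2$. The share of $p$ has increased.
\end{proof}

\begin{proposition}
$\POMa(n)\ge 1/(1+\ln n)$.
\end{proposition}
\begin{proof}
List the subsets of $P$ in a fixed order of nondecreasing size, and split the budget equally over the first set $U$ that meets every $A_i$. Suppose that $p\in U$ gains approvals. Every set that newly meets all $A_i$ contains $p$, so the new choice contains $p$ and is no larger than $U$. Hence the rule is monotone. The integrality gap bound for set cover \cite{Lovasz} states that $|U|\le(1+\ln n)\tau(I)$.
\end{proof}

Call $f$ \emph{truthful with payments} if there are payments, depending on the reports, such that reporting $A_i$ always maximizes agent $i$'s utility minus her payment. Strategyproof rules are those for which zero payments work.

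\begin{proposition}\label{prop:pay}
Every rule that is truthful with payments is monotone.
\end{proposition}
\begin{proof}
Let $p\notin A_i$. Suppose the reports $A_i$ and $A_i\cup\{p\}$ lead to outcomes $\x,\x'$ and payments $\pi,\pi'$. Truthfulness gives $\x(A_i)-\pi\ge\x'(A_i)-\pi'$ and $\x'(A_i)+x'_p-\pi'\ge\x(A_i)+x_p-\pi$. The sum of these inequalities is $x'_p\ge x_p$.
\end{proof}

\section{Guarantees for monotonicity}\label{sec:upper}

The obstacle is easy to see if fractional values are allowed. Let each of $k$ agents value only her own project, at $1$. Some project receives at most $1/k$. Now lower its value to $1/k$. A monotone rule cannot raise its share, so its agent gets at most $1/k^2$, while the optimum is $1/(2k-1)$.

With approval ballots, a project can be weakened only by losing agents altogether. We therefore weaken many projects at once and let each needy agent keep a small sample of them. The rule cannot fund the weakened projects well, by the following count.

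\begin{proposition}\label{prop:avg}
Let $Q\subseteq P$ have $M$ elements, and let $1\le s\le M$. Let $(I_T)_{T\subseteq Q}$ be instances with $I_T\preceq_p I_{T\setminus\{p\}}$ whenever $p\in T$. Let $f$ be monotone and $\x^T=f(I_T)$. If $T$ is a uniformly random $s$-subset of $Q$, then
\[
\Ex\big[\x^T(T)\big]\le\frac{s}{M-s+1}.
\]
\end{proposition}
\begin{proof}
By monotonicity and the budget constraint,
\[
\sum_{|T|=s}\ \sum_{p\in T}x^T_p\le\sum_{|T|=s}\ \sum_{p\in T}x^{T\setminus\{p\}}_p=\sum_{|T'|=s-1}\x^{T'}(Q\setminus T')\le\binom M{s-1}.
\]
Divide by $\binom Ms$.
\end{proof}

The remaining task is to keep the optimum high. Some agents have an unrepresentative sample and must be served by auxiliary projects. These projects must have the same supporters in every $I_T$, and yet be almost useless to the needy agents of every $I_T$.

\begin{theorem}\label{thm:main}
Let $k\ge2$ be an integer, $\eta\in(0,1)$, and $a=\lceil 3\ln k/(2\eta^2)\rceil$. For every monotone rule $f$ there is an instance $I$ with at most $(2ek)^{ka}$ agents such that
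\[
sw^*(I)\ge\frac{1-\eta}{2k}\qquad\text{and}\qquad sw(I,f(I))\le\frac1{(k-1)^2}.
\]
\end{theorem}
\begin{proof}
Put $s=ka$ and $M=ks$. The projects are a set $Q$ of size $M$, together with an auxiliary project $z_R$ for each $s$-subset $R$ of $Q$. There is an agent $(E,S)$ for each pair $E\subseteq S\subseteq Q$ with $|E|=a$ and $|S|=s$. The number of agents is $\binom Ms\binom sa\le(ek)^s2^s$. Define
\[
\sigma(E,S,R)=\frac{|E\cap R|}{a}+\frac{|S\setminus R|}{s}.
\]
For $T\subseteq Q$, let $I_T$ be the instance in which agent $(E,S)$ approves
\[
E\ \cup\ (S\setminus T)\ \cup\ \{z_R:\sigma(E,S,R)<1-\eta\}.
\]
Removing $p$ from $T$ only adds approvals of $p$, so Proposition~\ref{prop:avg} applies. Choose $T$ of size $s$ such that $\x=f(I_T)$ satisfies
\[
\x(T)\le\frac{s}{M-s+1}\le\frac1{k-1}.
\]

We first bound the optimum of $I_T$. Put weight $1/a$ on each project in $T$, weight $1/s$ on each project in $Q\setminus T$, and weight $1$ on $z_T$. The total is $k+(k-1)+1=2k$. Agent $(E,S)$ receives $\sigma(E,S,T)$ from $Q$, and if this is below $1-\eta$, she also approves $z_T$. Hence $sw^*(I_T)\ge(1-\eta)/(2k)$.

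Next consider the agent $(E,T)$, where $E$ is a uniformly random $a$-subset of $T$. Within $Q$ she approves only $E$, which contains each project of $T$ with probability $1/k$. Fix any $R$. The random variable $|E\cap R|/a$ has mean $|T\cap R|/s=1-|T\setminus R|/s$. So she approves $z_R$ only if this variable falls more than $\eta$ below its mean. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, this has probability at most $e^{-2\eta^2a}\le k^{-3}$. The welfare is at most her expected utility, and therefore
\[
sw(I_T,\x)\le\frac{\x(T)}k+\frac1{k^3}\le\frac1{k(k-1)}+\frac1{k^3}\le\frac1{(k-1)^2}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:upper}
We have $\psi(v)\le(4+o(1))v^2$ as $v\to0$, and $\POMa(n)=O\big((\log\log n)^2/\log n\big)$.
\end{corollary}
\begin{proof}
Fix $\eta$ and take $k=\lfloor(1-\eta)/(2v)\rfloor$. The instance in Theorem~\ref{thm:main} has optimum at least $v$. So $\limsup_{v\to0}\psi(v)/v^2\le4/(1-\eta)^2$, and we let $\eta\to0$.

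For the second claim take $\eta=1/2$. The construction has $\exp(O(k\log^2k))$ agents, which is at most $n$ for some $k=\Theta(\log n/(\log\log n)^2)$. Bring the number of agents up to $n$ by adding copies of one fixed agent to every $I_T$. The proof is unaffected, and it bounds the efficiency guarantee by $4k/(k-1)^2$.
\end{proof}

This construction has exponentially many auxiliary projects. To obtain a loss that is polynomial in $m$, we replace them by checksums.

\begin{theorem}\label{thm:m}
$\POMp(m)=O(m^{-1/4})$.
\end{theorem}
\begin{proof}
Let $r\ge3$ be a prime, and let $Q$ be the set of the $r^3$ polynomials of degree at most $2$ over $\mathbb F_r$. Write $\ell(p)$ for the quadratic coefficient of $p\in Q$. Distinct polynomials agree at no more than two points, and at no more than one if their quadratic coefficients are equal. For $S\subseteq Q$ and $\alpha,\beta\in\mathbb F_r$, define the checksum
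\[
\chi_{\alpha,\beta}(S)=\sum_{q\in S:\ q(\alpha)=\beta}\ell(q)\ \in\mathbb F_r.
\]
A \emph{twin} of $p$ in $S$ is a polynomial $q\in S\setminus\{p\}$ with $\ell(q)=\ell(p)$. Put $s=\lfloor r^2/8\rfloor$.

The projects are $Q$ and the $r^4$ auxiliary projects $z(\alpha,\beta,\gamma,j)$ with $\alpha,\beta,\gamma,j\in\mathbb F_r$. There is an agent $(p,S,j)$ for each $s$-subset $S$ of $Q$, each $p\in S$ with at most $r/4$ twins in $S$, and each $j\in\mathbb F_r$. In the instance $I_T$ she approves $\{p\}\cup(S\setminus T)$. She also approves
\[
z\big(\alpha,\ p(\alpha),\ \chi_{\alpha,p(\alpha)}(S\setminus\{p\}),\ j\big)
\]
for every $\alpha$ at which no twin of $p$ in $S$ agrees with $p$. Again $I_T\preceq_pI_{T\setminus\{p\}}$ for $p\in T$. From now on let $|T|=s$.

We first construct a cover of $I_T$. Put weight $1$ on each project in $T$, weight $16/r$ on each project in $Q\setminus T$, and weight $2/r$ on $z(\alpha,\beta,\chi_{\alpha,\beta}(T),j)$ for all $\alpha,\beta,j$. The total is at most $19r^2$. Agent $(p,S,j)$ is covered if $p\in T$ or $|S\setminus T|\ge r/16$. Otherwise $|S\triangle T|<r/8$, so there are at most $r/4$ points at which $p$ agrees with another member of $S\triangle T$. There are at most $r/4$ points at which $p$ agrees with a twin in $S$. At each remaining point $\alpha$ we have $\chi_{\alpha,p(\alpha)}(S\setminus\{p\})=\chi_{\alpha,p(\alpha)}(T)$, because $p\notin T$. Thus she approves at least $r/2$ projects of weight $2/r$ and is covered. Hence
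\[
sw^*(I_T)\ge\frac1{19r^2}.
\]

Now let $W_T$ be the set of agents of the form $(p,T,j)$. If such an agent approves $z(\alpha,\beta,\gamma,j)$, then $p(\alpha)=\beta$ and $\ell(p)=\chi_{\alpha,\beta}(T)-\gamma$. By the condition on twins, no other member of $T$ satisfies both equations. So each auxiliary project is approved by at most one agent of $W_T$. Let $f$ be monotone, $\x^T=f(I_T)$, and $\omega=\min_{|T|=s}sw(I_T,\x^T)$. Summing the utilities over $W_T$ gives
\begin{equation}\label{eq:W}
\omega\,|W_T|\le r\,\x^T(T)+1.
\end{equation}
Choose $T$ uniformly at random, and then $p$ uniformly in $T$. The expected number of twins of $p$ in $T$ is $(s-1)(r^2-1)/(r^3-1)\le r/8$. By Markov's inequality, $\Ex|W_T|\ge rs/2$. Proposition~\ref{prop:avg} gives $\Ex[\x^T(T)]\le1/r$. Taking expectations in \eqref{eq:W}, we get $\omega\le4/(rs)$. The efficiency guarantee of $f$ is thus at most $76r/s=O(1/r)$.

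Finally, for large $m$, Bertrand's postulate gives a prime $r=\Theta(m^{1/4})$ with $r^3+r^4\le m$. Adding projects that nobody approves to every $I_T$ does not affect the argument.
\end{proof}

The proofs in this section use only that the shares are nonnegative and sum to at most $1$. By Proposition~\ref{prop:pay}, the bounds also hold for all rules that are truthful with payments.

\section{Guarantees for voting rules}\label{sec:rules}

Dividing monotone scores by their sum can destroy monotonicity, since a new approval for one project may raise the scores of others. We therefore first design rules that may leave money unspent, and then complete them.

For this purpose we admit \emph{deficient} instances, in which some approval set is empty, and give them $sw^*=0$. Let $I-q$ be the possibly deficient instance obtained by deleting project $q$. A \emph{partial rule} $g$ assigns to each instance a nonnegative vector of sum at most $1$, and assigns the zero vector to deficient instances. Monotonicity is defined as before.

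For $q\in P$, let $\x^{(q)}$ be the distribution that agrees with $g(I-q)$ outside $q$ and gives the rest of the budget to $q$. For $\theta\in[0,1]$, the \emph{$\theta$-completion} of $g$ is the voting rule
\[
f(I)=\frac\theta m\,\mathbf 1+\frac{1-\theta}m\sum_{q\in P}\x^{(q)}.
\]

\begin{proposition}\label{prop:complete}
The $\theta$-completion $f$ of a monotone partial rule $g$ is monotone. If $I$ is not deficient, then
\[
sw(I,f(I))\ge\frac\theta m+\frac{1-\theta}m\sum_{q\in P}sw\big(I-q,\,g(I-q)\big).
\]
Moreover, $v=sw^*(I)$ and $v_q=sw^*(I-q)$ satisfy $v_q\le v$ and $\sum_{q\in P}(v-v_q)\le1$.
\end{proposition}
\begin{proof}
Let $I\preceq_pI'$. For $q\ne p$ we have $I-q\preceq_pI'-q$, so $x^{(q)}_p$ does not decrease. Since $I-p=I'-p$, the distribution $\x^{(p)}$ does not change. Hence $f$ is monotone. The welfare bound holds because every agent approves some project. Clearly $v_q\le v$. Deleting coordinate $q$ of an optimal distribution $\x^*$ shows that $v_q\ge v-x^*_q$, and we sum over $q$.
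\end{proof}

We now define the Marginal Contribution rule. Fix $\delta\in(0,1)$ and let $K=(1-\delta)^2/(2\delta^2)$. For positive prices $\cc=(c_p)_{p\in P}$, put
\[
V(I,\cc)=\min\{\cc\cdot\y:\ \y\text{ is a cover of }I\},\qquad \Phi(I,\cc)=\frac1{V(I,\cc)+K},
\]
with $\Phi=0$ on deficient instances. Let $\cc^{p\leftarrow t}$ denote $\cc$ with $c_p$ replaced by $t$. Draw the prices independently and uniformly from $[\delta,2-\delta]$, and set
\begin{equation}\label{eq:h}
h_p(I)=\Ex\big[\Phi(I,\cc^{p\leftarrow\delta})-\Phi(I-p,\cc)\big].
\end{equation}
This is the benefit of having $p$ at the lowest price over not having it at all. The rule $\mathrm{MC}_\delta$ is the $\delta$-completion of $g=(1-\delta)h$.

\begin{theorem}\label{thm:mc}
$\mathrm{MC}_\delta$ is a monotone voting rule. On every instance with optimum $v$, its welfare is at least
\[
\frac{2(1-\delta)^3\,v^2}{(1+Kv)^2}.
\]
In particular, $\mathrm{MC}_{1/2}$ gives every agent at least $v^2/9$.
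\end{theorem}
\begin{proof}
Every cover of $I-p$ is a cover of $I$, so $h_p\ge0$. When $p$ gains approvals, all covers remain covers and $I-p$ is unchanged. So $h$ is monotone. It vanishes on deficient instances. Fix an instance $I$ that is not deficient, and write $V(\cc)$ and $\Phi(\cc)$ for its values.

For each $\cc$, let $\y(\cc)$ be the first optimal vertex of the polyhedron of covers in a fixed order. As a function of $c_p$ alone, $V$ is nondecreasing, concave and piecewise linear, and $y_p(\cc)$ is a supergradient. So $y_p(\cc)$ is nonincreasing in $c_p$, and $\partial\Phi/\partial c_p=-y_p\Phi^2$ except at finitely many points. Integrating over $[\delta,2-\delta]$ gives
\begin{equation}\label{eq:split}
h_p=2(1-\delta)\,\Ex\big[y_p(\cc)\Phi(\cc)^2\big]+\rho_p,\qquad
\rho_p=\Ex\big[\Phi(\cc^{p\leftarrow2-\delta})-\Phi(I-p,\cc)\big]\ge0.
\end{equation}

\emph{Budget.} We claim that for every $\cc$,
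\begin{equation}\label{eq:drop}
\Phi(\cc)-\Phi(I-p,\cc)\le y_p(\cc)\,\Phi(\cc).
\end{equation}
This is clear if $y_p\ge1$. Otherwise, deleting coordinate $p$ of $\y(\cc)$ and dividing by $1-y_p$ yields a cover of $I-p$. Then $V(I-p,\cc)+K\le(V(\cc)+K)/(1-y_p)$, which is \eqref{eq:drop}.

The right side of \eqref{eq:drop} is nonincreasing in $c_p$. Applying \eqref{eq:drop} at the highest price therefore gives, for every $c_p\in[\delta,2-\delta]$,
\[
\Phi(\cc^{p\leftarrow2-\delta})-\Phi(I-p,\cc)\le y_p(\cc)\,\Phi(\cc).
\]
The left side does not depend on $c_p$, and $\Ex[c_p]=1$. Multiplying by $c_p$ and taking expectations, we get $\rho_p\le\Ex[c_py_p\Phi]$. Hence $\sum_p\rho_p\le\Ex[V\Phi]\le1$. We also have $\sum_py_p\le V/\delta$ and $V\Phi^2\le1/(4K)$. By \eqref{eq:split},
\[
\sum_{p\in P}h_p\le\frac{2(1-\delta)}{4\delta K}+1=\frac1{1-\delta}.
\]
So $g$ is a monotone partial rule, and $\mathrm{MC}_\delta$ is a monotone voting rule.

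\emph{Welfare.} A fixed cover of total weight $\tau(I)=1/v$ has expected cost $1/v$, so $\Ex[V]\le1/v$. Each $\y(\cc)$ is a cover. By \eqref{eq:split} and Jensen's inequality, every agent $i$ has
\begin{equation}\label{eq:g}
u_i(g(I))\ge2(1-\delta)^2\,\Ex[\Phi^2]\ge\frac{2(1-\delta)^2}{(1/v+K)^2}=\kappa v^2,
\qquad\text{where }\kappa=\frac{2(1-\delta)^2}{(1+Kv)^2}.
\end{equation}
Apply this bound to $I-q$; it is trivial if $I-q$ is deficient. Since $v_q\le v$, the welfare of $g(I-q)$ is at least $\kappa v_q^2\ge\kappa\big(v^2-2v(v-v_q)\big)$. Proposition~\ref{prop:complete} now gives
\begin{equation}\label{eq:last}
sw(I,\mathrm{MC}_\delta(I))\ge\frac\delta m+(1-\delta)\kappa v^2-\frac{2(1-\delta)\kappa v}m.
\end{equation}
As $(1+Kv)^2\ge4Kv$, we have $\kappa v\le\delta^2$. So the first term is at least the subtracted one, and the welfare is at least $(1-\delta)\kappa v^2$, as claimed. For $\delta=1/2$ we have $K=1/2$, and the bound is $v^2/(2+v)^2\ge v^2/9$.
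\end{proof}

\begin{corollary}
As $v\to0$,
\[
(2-o(1))\,v^2\le\psi(v)\le(4+o(1))\,v^2.
\]
Moreover, $1/\sqrt{18m}\le\POMp(m)=O(m^{-1/4})$.
\end{corollary}
\begin{proof}
The bound in Theorem~\ref{thm:mc} increases with $v$, so it holds on all instances with optimum at least $v$. Taking $\delta=v^{1/3}$ gives $Kv\le v^{1/3}/2$, and the lower bound on $\psi$ follows. On an instance with optimum $v$, the welfare of $\mathrm{MC}_{1/2}$ is at least $v^2/9$ and at least $1/(2m)$. It is therefore at least their geometric mean $v/\sqrt{18m}$. The upper bounds are Corollary~\ref{cor:upper} and Theorem~\ref{thm:m}.
\end{proof}

The rule also works beyond approval ballots. Suppose that $u_i(\x)=\sum_pa_{ip}x_p$ with all $a_{ip}\in[0,1]$. Call a rule monotone if raising any of the values $a_{ip}$ of one project $p$ never lowers its share. The optimum $v$ is now the value of an arbitrary zero-sum game with payoffs in $[0,1]$.

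\begin{corollary}
For additive utilities with values in $[0,1]$, the rule $\mathrm{MC}_{1/2}$ is monotone and gives every agent at least $v^2/9$.
\end{corollary}
\begin{proof}
Call an instance deficient if some agent values every project at $0$. Raising values preserves covers, and deleting coordinate $p$ of a vector $\y$ lowers each utility by at most $y_p$. So the proofs of Proposition~\ref{prop:complete} and Theorem~\ref{thm:mc} carry over, with one change. The uniform distribution now gives each agent at least $v/m$, because she values some project at $v$ or more. The first term of \eqref{eq:last} thus becomes $v/(2m)$. The subtracted term is $\kappa v/m$, and $\kappa\le1/2$.
\end{proof}

The Envelope rule is designed for approval instances whose optimum is very small. Let $n\ge3$, $\lambda=\ln n$ and $w(u)=e^{-\lambda(u-1)}$. For each instance $I$ that is not deficient, fix any minimizer $\y(I)$ of the convex function
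\[
F_I(\y)=\y(P)+\frac1\lambda\sum_{i\in N}w(u_i(\y))
\]
over $\y\ge0$. We credit each project with the most it could obtain by dropping supporters, capped at $1$:
\[
d_p(I)=\min\Big\{1,\ \max_{J\preceq_pI}y_p(J)\Big\},
\]
where $J$ ranges over instances that are not deficient. Put $\mu=\ln\lambda/(6\lambda)$ and $g(I)=\mu\,sw^*(I)\,d(I)$, with $g=0$ on deficient instances. The rule ENV is the $\frac17$-completion of $g$.

\begin{theorem}\label{thm:env}
For $n\ge3$ agents, ENV is a monotone voting rule with efficiency guarantee at least $\dfrac{\ln\ln n}{7\ln n}$.
\end{theorem}
\begin{proof}
When $p$ gains approvals, the maximum defining $d_p$ ranges over more instances, and $sw^*$ does not decrease. So $g$ is monotone.

Fix $I$, not deficient, and let $\y=\y(I)$ and $\tau=\tau(I)$. At a minimizer every partial derivative $1-\sum_{i\in N(p)}w(u_i(\y))$ is nonnegative. Each agent approves some project, so $w(u_i(\y))\le1$ for all $i$. Thus $\y$ is a cover. Since $d_p\ge\min\{1,y_p\}$, so is $d(I)$. Evaluating $F_I$ at twice a minimum cover gives
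\begin{equation}\label{eq:3tau}
\y(P)\le2\tau+ne^{-\lambda}/\lambda\le3\tau.
\end{equation}

Next we bound what a project can gain by dropping supporters. Let $J\preceq_pI$, $\y'=\y(J)$, $t=y_p$ and $t'=y'_p$. We claim that
\begin{equation}\label{eq:gain}
t'\le te^{\lambda t}.
\end{equation}
This is clear if $J=I$. Otherwise let $H\ne\emptyset$ be the set of agents who approve $p$ in $I$ but not in $J$. Let $a_i$ and $b_i$ be the utilities of agent $i$ for $\y$ and $\y'$ in $I$. In $J$ they are the same if $i\notin H$, and they are $a_i-t$ and $b_i-t'$ if $i\in H$. Put $\xi_i=(b_i-t')-(a_i-t)$. The first-order optimality conditions for $\y$ and $\y'$ give
\begin{align*}
\y'(P)-\y(P)&\ge\sum_{i\notin H}w(a_i)(b_i-a_i)+\sum_{i\in H}w(a_i)(\xi_i+t'-t),\\
\y(P)-\y'(P)&\ge\sum_{i\notin H}w(b_i)(a_i-b_i)-\sum_{i\in H}w(a_i-t+\xi_i)\,\xi_i.
\end{align*}
Add them. Each $i\notin H$ contributes $(w(a_i)-w(b_i))(b_i-a_i)\ge0$ to the right side, because $w$ is decreasing. So some $i\in H$ contributes a nonpositive amount. Dividing this contribution by $w(a_i)$, we get
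\[
t'-t\le\xi_i\big(e^{\lambda(t-\xi_i)}-1\big).
\]
The right side is nonpositive unless $0<\xi_i<t$, in which case it is at most $t(e^{\lambda t}-1)$. This proves \eqref{eq:gain}.

If $t\le\ln\lambda/(2\lambda)$, then \eqref{eq:gain} gives $d_p\le t\sqrt\lambda\le2\lambda t/\ln\lambda$. Otherwise $d_p\le1\le2\lambda t/\ln\lambda$. Summing over $p$ and using \eqref{eq:3tau}, we obtain $\sum_pd_p\le\tau/\mu$. Hence $g$ is a partial rule, and $sw(I,g(I))\ge\mu\,sw^*(I)$ because $d(I)$ is a cover. By Proposition~\ref{prop:complete}, ENV is monotone. As $6\mu\le1$, its welfare on an instance with optimum $v$ is at least
\[
\frac1{7m}+\frac{6\mu}7\Big(v-\frac1m\Big)\ge\frac{6\mu}7\,v=\frac{\ln\ln n}{7\ln n}\,v.\qedhere
\]
\end{proof}

Together with Corollary~\ref{cor:upper}, this gives the middle column of Table~\ref{tab:1}.

\begin{corollary}
$\POMa(n)$ is $\Omega\big(\frac{\log\log n}{\log n}\big)$ and $O\big(\frac{(\log\log n)^2}{\log n}\big)$.
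\end{corollary}

The average of $\mathrm{MC}_{1/2}$ and ENV is monotone, and it attains all three lower bounds in Table~\ref{tab:1} up to constant factors.

\section{Conclusion}

If no project may be hurt by its own support, an egalitarian optimum of $v$ shrinks to $\Theta(v^2)$ in the worst case. In terms of the number of agents, the loss is a factor $(\log n)^{1-o(1)}$. This is unbounded, but exponentially smaller than the factor of about $n/2$ that fairness to groups of agents costs \cite{TWZ}.

Three gaps remain: the constant between $2$ and $4$, one factor of $\log\log n$, and the exponent of $m$. We have also not shown that MC or ENV can be computed exactly in polynomial time. Finally, both rules spend part of the budget uniformly and so are not Pareto efficient. It would be interesting to know whether an efficient monotone rule can guarantee $\Omega(v^2)$.

\end{document}
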